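# Typical Cumulative Weight Distributions of Multi-Edge type LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Summary.** The average weight distribution of an irregular LDPC ensemble can be dominated by rare codes. In this paper, we determine the exponent of the cumulative weight distribution of the typical code. For every binary multi-edge type ensemble with finitely many node-types, punctured or not, the normalized logarithm of the number of codewords of weight at most $\omega n$ converges in probability. The limit is obtained by maximizing a Bethe entropy on the computation tree. For unpunctured ensembles of positive rate, with variable degrees at least three and all types of positive frequency, the formula gives the limiting relative minimum distance, either under a non-tangency condition or after shortening $o(n)$ random bits. For standard ensembles of positive design rate, with all degrees at least three and unequal variable degrees, the distance strictly exceeds the value predicted by the average.

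## 1. Introduction

Gallager [1] introduced low-density parity-check (LDPC) codes together with a method for bounding their minimum distance: compute the average number of codewords of each weight and see where it is exponentially small. The method was later applied to irregular ensembles [4], [5]. Kasai, Awano, Declercq, Poulliat and Sakaniwa [3] carried it out for the multi-edge type (MET) ensembles of Richardson and Urbanke [2], which include irregular, protograph, MacKay–Neal and low-density generator-matrix codes.

The average only bounds the weight distribution of a typical code from above. Using the non-rigorous replica method, Di, Montanari and Urbanke [6] predicted that the two exponents agree for regular ensembles and can differ for irregular ones. Rathi [7] and Barak and Burshtein [8] obtained second-moment lower bounds for regular ensembles, under conditions that have to be checked for each ensemble. A recent second-moment analysis near capacity is given in [9]. The total number of codewords is known for ensembles with one edge-type [10]. These results do not give the typical weight distribution or minimum distance of a fixed irregular ensemble.

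In this paper, we prove a formula of the replica-symmetric kind for the cumulative weight distribution of every binary MET ensemble with finitely many node-types. It holds at all weights and allows puncturing and nodes of degree one or two. We then derive its consequences for the minimum distance of unpunctured ensembles with variable degrees at least three.

The proof has two main ingredients. The first is an entropy inequality for two words on one parity check, which controls the second moment without numerical conditions. It builds on a convexity theorem of Yu [11]. The second is a rewiring argument which raises a probability $e^{-o(n)}$ to $1-o(1)$. Its comparison of one constraint with several random ones is in the spirit of work on satisfiability thresholds [13], [14]. Conditioning on neighborhood types follows Bordenave and Caputo [12].

Section 2 defines the ensembles and Section 3 states the formula. Section 4 proves the entropy inequality. Sections 5 and 6 prove the upper bound and, under extra assumptions, the lower bound. Section 7 removes these assumptions. Section 8 treats the minimum distance.

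## 2. Multi-Edge type LDPC Codes

An *ensemble* has finitely many node-types. A node-type specifies whether the node is a variable or a check, and gives an ordered list of sockets, each with an edge-type. A variable node $v$ also has a weight $b_v$, which is $1$ if it is transmitted and $0$ if it is punctured. We allow any nonnegative integer weight, since larger ones arise in Section 7.

The parameter $n$ runs through an infinite set of integers. There are $n\pi_\tau+o(n)$ nodes of type $\tau$, and $\pi_\tau\ge0$ is called the *mass* of $\tau$. For each edge-type, the variable sockets and check sockets are equal in number and are matched uniformly at random. This gives the graph $G$.

A *solution* assigns bits $x_v$ to the variable nodes so that every check sees an even number of ones. Its weight is $\sum b_vx_v$. Let $N_G(\omega)$ be the number of solutions of weight at most $\omega n$. A *codeword* is the transmitted part of a solution. By linearity, the number of codewords of weight at most $\omega n$ is
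$$A_G(\omega)=N_G(\omega)/N_G(0).$$

The *computation tree* has a root of type $\tau$ with mass $\pi_\tau$. Each open socket is joined to a socket of the same edge-type on a new node of the opposite kind. The pair (new node-type $\tau'$, socket) is chosen with probability proportional to $\pi_{\tau'}$. We write $\int_{\rm v}$ and $\int_{\rm c}$ for integration over trees rooted at a variable $v$ and at a check $c$. A function of an edge has the same integral whether it is summed at variables or at checks.

The $0$-label of a socket is its node-type and position. Its $(r+1)$-label consists of its $0$-label and the $r$-labels of the partners of the other sockets of its node. The *$r$-type* of an edge is the pair of $r$-labels of its sockets. The $r$-type of a node consists of its type and the $r$-types of its edges. We use two facts.

**(F1)** Suppose a function of $G$ changes by at most $C$ when two edges of one type exchange endpoints. Then it deviates from its mean by $\epsilon n$ with probability at most $2e^{-c\epsilon^2n}$, where $c>0$ depends only on $C$ and a bound on the number of edges divided by $n$. This is Azuma's inequality for random matchings. In particular, the normalized numbers of nodes of each $r$-type concentrate at their masses on the tree.

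**(F2)** Given the $r$-types of all nodes, $G$ is uniform in the MET ensemble whose types are the $r$-types. Indeed, by induction on $s\le r$, every matching that respects the edge $r$-types reproduces all $s$-labels.

Logarithms are natural, $h$ is the binary entropy function, and $h^{-1}$ takes values in $[0,1/2]$. We write w.h.p. for "with probability tending to one".

## 3. Typical Weight Distribution of Multi-Edge type Codes

The generating function of the even words of length $d$ is
$$f(t)=\tfrac12\Big(\prod_{i=1}^d(1+t_i)+\prod_{i=1}^d(1-t_i)\Big).$$
For $p\in[0,1/2]^d$, with the convention $0\log0=0$, put
$$S(p)=\min_{t\in[0,1]^d}\Big[\log f(t)-\sum_ip_i\log t_i\Big],\qquad T(p)=\sum_ih(p_i)-S(p).$$

A *field* is a measurable function $p$ from variable-rooted trees to $[0,1/2]$. We write $p_v$ for its value on the tree re-rooted at $v$, and $p_{\partial c}$ for its values around a check $c$. A field is *local* if it depends only on the $r$-type, for some $r$. With $d_v$ denoting the degree of $v$, define
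$$B(p)=\int_{\rm v}h(p_v)-\int_{\rm c}T(p_{\partial c})=\int_{\rm c}S(p_{\partial c})-\int_{\rm v}(d_v-1)h(p_v),$$
$$\omega(p)=\int_{\rm v}b_vp_v,\qquad \Gamma(\omega)=\sup\{B(p):\omega(p)\le\omega\}.$$

**Theorem 1.** *For every ensemble as defined in Section 2 and every $\omega\ge0$, in probability,*
$$\frac1n\log N_G(\omega)\to\Gamma(\omega),\qquad \frac1n\log A_G(\omega)\to\Gamma(\omega)-\Gamma(0).$$

If $\Gamma(\omega-\epsilon)<\Gamma(\omega)$, the codewords of weight between $(\omega-\epsilon)n$ and $\omega n$ have the same exponent. Large $\omega$ gives the true rate of the code.

We first record properties of $S$. A law on even words is *ferromagnetic* if it equals $t^x/f(t)$ for some $t\in[0,1]^d$. These laws form a compact set. The *marginals* of a law are the numbers $P(X_i=1)$.

**Lemma 1.**

(a) *If $X$ is a random even word and $\min\{P(X_i=0),P(X_i=1)\}\le p_i$ for all $i$, then $H(X)\le S(p)$.*

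(b) *Among laws on even words with marginals at most $p$, the unique entropy maximizer is ferromagnetic and has entropy $S(p)$. A ferromagnetic law with marginals $q$ has entropy $S(q)$.*

(c) *$S$ and $T$ are continuous and nondecreasing.*

*Proof.* For $t\in[0,1]^d$, the generating function of the odd words is at most $f(t)$. Complement the coordinates whose likelier value is one and apply the Gibbs inequality. This proves (a). The same comparison shows that ferromagnetic marginals satisfy $q_i/(1-q_i)\le t_i$.

At a minimizing $t$, the optimality conditions give $q\le p$, with $q_i=p_i$ whenever $t_i<1$. The entropy $\log f(t)-\sum q_i\log t_i$ therefore equals $S(p)$. Uniqueness follows from strict concavity. For arbitrary $t$, this expression is at least $S(q)$, and (a) gives equality.

In each coordinate, $S$ is concave, nondecreasing and upper semicontinuous, hence continuous. Its supergradient $-\log t_i$ is at most $h'(p_i)$, so $T$ is nondecreasing. Thus $|S(p)-S(q)|\le\sum|h(p_i)-h(q_i)|$. ∎

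For fields $q\le p$, it follows that
$$B(q)\ge B(p)-\int_{\rm v}\big(h(p_v)-h(q_v)\big).\tag{1}$$
In particular, multiplying a field by $1-\epsilon$ lowers $B$ by at most $O(\epsilon)$, so $\Gamma$ is left-continuous. By martingale convergence, local fields suffice in the definition of $\Gamma$. Note also that $T=h(p_1)$ for $d=1$, that $T=h(\max p_i)$ for $d=2$, and that zero coordinates can be dropped from $S$ and $T$.

## 4. Entropy Inequality for a Check Node

**Theorem 2.** *Let $X,X'$ be jointly distributed even words of length $d$, and let the law of $X$ be ferromagnetic. Define $p'_i\in[0,1/2]$ by $h(p'_i)=H(X'_i\mid X_i)$. Then*
$$H(X'\mid X)\le S(p').$$

We need two concavity statements. The first is a three-variable form of [11, Theorem 1]. The second is an instance of a classical criterion for quasi-arithmetic means [15].

**Lemma 2.**

(a) *For $d=3$, $S$ is a concave function of $(p_1,h(p_2),h(p_3))$.*

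(b) *On a finite probability space, the mean $\mathsf M(P)=h^{-1}(\mathbb Eh(P))$ is a concave function of the $[0,1/2]$-valued random variable $P$.*

*Proof.* (a) By continuity, we may work in $(0,1/2)^3$. The function $\log f$ is strictly convex in $L_i=-\log t_i$. Hence the minimizer is unique, and $S$ is $C^1$ with gradient $L$.

The optimality conditions give $t_k=1$ exactly when $p_k\ge p_i(1-p_j)+p_j(1-p_i)$, where $\{i,j,k\}=\{1,2,3\}$. In that region $S=h(p_i)+h(p_j)$, which is concave in the stated coordinates. The regions are separated by analytic surfaces and $S$ is $C^1$, so it suffices to check the second derivative where all $L_i>0$.

There the marginals equal $p$, and the Hessian of $S$ is $-\Sigma^{-1}$, where $\Sigma$ is the covariance matrix. Write $h'(p_i)=L_i+\hat L_i$, so that for example
$$\hat L_2=\log\frac{1+t_1t_3}{t_1+t_3},\qquad 
\frac{\Sigma_{23}}{\Sigma_{22}}=\frac{\partial\hat L_2}{\partial L_3}=\frac{\sinh L_1}{\cosh L_1+\cosh L_3}.$$
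As a function of $L_3\ge0$, $\hat L_2$ is concave and vanishes at zero. Hence $0\le\Sigma_{23}/\Sigma_{22}\le\hat L_2/L_3$. Multiplying by the symmetric inequality gives
$$\Sigma_{23}^2\le\Sigma_{22}\Sigma_{33}\frac{\hat L_2\hat L_3}{L_2L_3}.$$
Thus the block $\Sigma'$ of $\Sigma$ on coordinates $2,3$ satisfies $\Sigma'\preceq\mathrm{diag}(\Sigma_{ii}h'(p_i)/L_i)$.

Along a line in the stated coordinates, the second derivative of $S$ is
$$-\dot p^{\mathsf T}\Sigma^{-1}\dot p+\sum_{i=2,3}\frac{L_i\,\dot p_i^2}{\Sigma_{ii}h'(p_i)}.$$
This is nonpositive, because $\dot p^{\mathsf T}\Sigma^{-1}\dot p\ge(\dot p_2,\dot p_3)\Sigma'^{-1}(\dot p_2,\dot p_3)^{\mathsf T}$.

(b) Put $\psi=h'^2/|h''|$. The derivative $d\psi/dh=(1-2p)h'(p)-2$ is decreasing, so $\mathbb E\psi(P)\le\psi(\mathsf M)$. Along a line, the Cauchy–Schwarz inequality gives
$$h'(\mathsf M)^2\dot{\mathsf M}^2=(\mathbb E[h'(P)\dot P])^2\le\psi(\mathsf M)\,\mathbb E[|h''(P)|\dot P^2].$$
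Therefore $h'(\mathsf M)\ddot{\mathsf M}=|h''(\mathsf M)|\dot{\mathsf M}^2-\mathbb E[|h''(P)|\dot P^2]\le0$. ∎

*Proof of Theorem 2.* Shorter words can be padded with zeros, so we start with $d=3$.

We use the star–triangle representation $X_i=U_j+U_k$ with independent bits $U_1,U_2,U_3$. To obtain it for $t\in(0,1)^3$, put $m_i=\mathbb E(-1)^{X_i}>0$. The covariances are nonnegative, so $m_k\ge m_im_j$. Take $\mathbb E(-1)^{U_k}=(m_im_j/m_k)^{1/2}$. This reproduces the three marginals, which determine the law. Boundary values of $t$ follow by compactness.

Take $X'$ conditionally independent of $U$ given $X$. Let $P_i(U)$ be the smaller of the two conditional probabilities of $X'_i$ given $U$. By Lemma 1(a),
$$H(X'\mid X)=H(X'\mid U)\le\mathbb ES(P_1,P_2,P_3).$$
Let $\mathsf E_i$ and $\mathsf M_i$ be the arithmetic mean and the mean of Lemma 2(b) over $U_i$. Apply Lemma 2(a) to $U_1,U_2,U_3$ in turn, with coordinate $i$ as the linear one at step $i$. The right side is then at most
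$$S(\mathsf M_3\mathsf M_2\mathsf E_1P_1,\ \mathsf M_3\mathsf E_2\mathsf M_1P_2,\ \mathsf E_3\mathsf M_2\mathsf M_1P_3).$$
Lemma 2(b) gives $\mathsf E_i\mathsf M_j\le\mathsf M_j\mathsf E_i$. So the $i$-th argument has binary entropy at most
$$\mathbb Eh(\mathsf E_iP_i)\le H(X'_i\mid U_j,U_k)\le H(X'_i\mid X_i).$$
Monotonicity of $S$ finishes this case.

For $d\ge4$, put $Y=X_1+X_2$ and $Y'=X'_1+X'_2$, and define $q$ by $h(q)=H(Y'\mid Y)$. The words $(X_1,X_2,Y)$ and $(Y,X_3,\dots,X_d)$ are ferromagnetic and are independent given $Y$. Submodularity of entropy and induction give
$$H(X'\mid X)\le S(p'_1,p'_2,q)+S(q,p'_3,\dots,p'_d)-h(q).$$
We show that the right side is at most $S(p')$. By continuity, assume $q>0$. Fix $t\in(0,1]^d$, and let $a,a'\in(0,1]$ be the ratios of odd to even generating functions of the two groups of coordinates. By the definition of $S$, it suffices to find $s,s'\in(0,1]$ with
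$$\log(1+as)+\log(1+a's')-q\log(ss')-h(q)\le\log(1+aa').$$
Say $a\le a'$, and put $z=q/(1-q)$. If $z\le a$, take $s=z/a$ and $s'=z/a'$. The left side becomes $h(q)+q\log(aa')$, and the Gibbs inequality applies. If $z>a$, take $s=1$ and $s'=z$. The left side becomes $\log[(1+a)(1+a'z)/(1+z)]$, which is nonincreasing in $z$ and equals the right side at $z=a$. ∎

## 5. Asymptotic Analysis

### 5.1 First moment

Consider single solutions or ordered pairs of solutions. Their *profile* records, for every $r$, the number of nodes of each $r$-type carrying each local word, divided by $n$.

Profiles lie in the space $\mathcal X$ of all such nonnegative arrays that have total mass below a fixed constant, are consistent in $r$, and are *balanced*. Balanced means that each symbol occurs equally often on the two sides of each edge $r$-type. The space $\mathcal X$ is compact in the product topology.

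A *state* is a point of $\mathcal X$ whose type masses are those of the tree. By martingale convergence, a state $\mu$ is the same as a measurable family of laws $\mu_v,\mu_c$ on local words that agree along the edges of the tree. Put
$$\Phi(\mu)=\int_{\rm c}H(\mu_c)-\int_{\rm v}(d_v-1)H(\mu_v).$$
For single solutions, put $\omega(\mu)=\int_{\rm v}b_v\mu_v(1)$. Let $N(\mathcal U)$ count the solutions, or pairs, with profile in $\mathcal U$.

**Lemma 3.** *Let $\mu$ be a state and $\epsilon>0$. Some neighborhood $\mathcal U$ of $\mu$ satisfies $\mathbb EN(\mathcal U)\le e^{n(\Phi(\mu)+\epsilon)}$ for large $n$. Every neighborhood satisfies $\mathbb EN(\mathcal U)\ge e^{n(\Phi(\mu)-\epsilon)}$ for large $n$. For single solutions, the lower bound holds even if we count only those that have weight at most $n\omega(\mu)$ and vanish on types of mass zero.*

*Proof.* Condition on the $r$-types and count as in [3], using (F2). The expected number with level-$r$ profile $\xi$ is a product of multinomial coefficients for node types, divided by one for each edge type. It equals $\exp(n\Phi_r(\xi)+O(\log n))$. Here the continuous function $\Phi_r$ is the mass-weighted entropy of node words given $r$-types, minus that of edge symbols. Martingale convergence gives $\Phi_r(\mu)\to\Phi(\mu)$. There are polynomially many level-$r$ profiles, so the upper bound follows.

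For the lower bound, we need an integer profile near $\mu$ whenever the type counts are typical. The balance equations for nonzero symbols are homogeneous integer equations in the counts of nonzero words. Choose a rational solution near $(1-\epsilon')\mu$ with the same support. Multiply it by a multiple of its denominator close to $n$, and give all remaining nodes the zero word. This profile has the additional properties stated. ∎

Lemma 3 implies that $\Phi$ is upper semicontinuous. We also have a *covering principle*: if open sets cover all states, then with probability $1-e^{-\Omega(n)}$ they cover all profiles occurring in $G$. Indeed, their complement is compact and contains no state, so at some level $r$ its type masses stay away from those of the tree.

**Lemma 4.** *A state with marginals $p_v=\mu_v(1)$ satisfies $\Phi(\mu)\le B(\min\{p,1-p\})$. Conversely, for every field $p$ there is a state with ferromagnetic check laws, marginals at most $p$, and $\Phi\ge B(p)$.*

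*Proof.* The first claim is Lemma 1(a). For the second, let $q^c\le p_{\partial c}$ be the marginals of the maximizer in Lemma 1(b). Put $p^+_v=\min_{c\sim v}q^c_v$, leaving isolated variables unchanged. By Lemma 1(c),
$$S(p^+_{\partial c})\ge S(p_{\partial c})-\sum_{v\sim c}\big(h(q^c_v)-h(p^+_v)\big).$$
At each variable one of these losses is zero, so they total at most $(d_v-1)(h(p_v)-h(p_v^+))$. Thus $B(p^+)\ge B(p)$.

Iterate. The fields decrease to a limit, and each $q^c$ has the same limit. By compactness, the limit at each check is the marginal vector of a ferromagnetic law. Continuity and Lemma 1(b) finish the proof. ∎

Cover the states by neighborhoods from Lemma 3. For states with $\omega(\mu)>\omega$, use neighborhoods containing no profile of weight at most $\omega$. A finite subcover, Lemma 4 and Markov's inequality give
$$N_G(\omega)\le e^{n(\Gamma(\omega)+\epsilon)}\quad\text{w.h.p.}\tag{2}$$

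### 5.2 Second moment

Fix $\omega,\lambda>0$. Put $w(x)=\exp(-\lambda\sum_vx_v)$ if $x$ has weight at most $\omega n$ and vanishes on types of mass zero, and put $w(x)=0$ otherwise. Let $Z$ be the sum of $w$ over all solutions, and let
$$\Psi=\max_{\omega(\mu)\le\omega}\Big[\Phi(\mu)-\lambda\int_{\rm v}\mu_v(1)\Big]=\sup_{\omega(p)\le\omega}\Big[B(p)-\lambda\int_{\rm v}p_v\Big].$$
The equality is Lemma 4. Call the maximizing states *optimal*. Since $\lambda>0$, Lemmas 4 and 1(b) show that an optimal state has marginals at most $1/2$ and ferromagnetic check laws.

Until the end of Section 6, we assume the following.

- **(A1)** Every check-type in use has positive mass and degree at least three.
- **(A2)** No graph of the ensemble has a double edge.
- **(A3)** Every optimal state has $\mu_v(1)>0$ almost everywhere.

A *center* is a variable of positive degree whose type has positive mass. Its *star* consists of the center, its checks, and the remaining edges of these checks, called *outer edges*. The *shape* of a star lists the types of the center and its checks and the sockets joining them. A *pattern* assigns bits to the center and the outer edges so that these checks are satisfied.

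**Lemma 5.**

(a) *For each $\epsilon>0$, we have $Z\le e^{n(\Psi+\epsilon)}$ w.h.p., and $P(Z\ge e^{n(\Psi-\epsilon)})\ge e^{-\epsilon n}$ for large $n$.*

(b) *For each $\eta>0$ there are $\theta\in(0,1)$ and $D>0$ such that the following holds with probability $1-e^{-\Omega(n)}$. Let $\mathcal A$ be any set of solutions with $w(\mathcal A)\ge e^{n(\Psi-D)}$, and sample from $\mathcal A$ proportionally to $w$. Then all but a fraction $\eta$ of the stars show each of their patterns with probability at least $\theta$.*

*Proof.* Let $\mu$ be optimal with marginals $p$. Let $\nu$ be a pair state whose two components are both $\mu$. Define $p'\le p$ by $h(p'_v)=H_\nu(X'_v\mid X_v)$. Theorem 2 and optimality give
$$\Phi(\nu)\le\Phi(\mu)+B(p')\le2\Phi(\mu)-\lambda\int_{\rm v}(p_v-p'_v).\tag{3}$$
If $\Phi(\nu)=2\Phi(\mu)$, the two words are therefore independent at almost every variable. In that case $\Phi(\nu)=2\Phi(\mu)-\int_{\rm c}I(X;X')$, so $\nu=\mu\otimes\mu$.

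Any open cover of these pair states covers all pair profiles whose components lie in a sufficiently small neighborhood $\mathcal U$ of $\mu$. Hence $\mathbb E[N(\mathcal U)^2]\le e^{n(2\Phi(\mu)+\epsilon')}$ for any given $\epsilon'>0$ and small $\mathcal U$. Lemma 3 and the Paley–Zygmund inequality give the lower bound in (a). The upper bound is proved as (2) was.

For (b), let $\mu_v^*$ be the pattern law obtained by drawing $x_v$ from $\mu_v$ and then drawing the check words independently given $x_v$. By (A3), it has full support. Choose $\theta_\mu>0$ such that $\min\mu_v^*\ge3\theta_\mu$ outside a fraction $\eta/3$ of the centers. Put $\eta'=\eta\theta_\mu^2/10$. Approximate $\mu^*_v$ by a local function $\bar\mu_v$ with mean square error at most $\eta'$ over the centers.

Let $e_v(x)$ be the indicator vector of the pattern of $x$ at $v$, and define
$$Q(x,x')=\operatorname{avg}_v\,\langle e_v(x)-\bar\mu_v,\ e_v(x')-\bar\mu_v\rangle .$$
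Condition on the $r$-types and on the local words of a pair. The graphs consistent with these data are uniform matchings, with edge-types further split by symbols. For large $r$ and profiles close to $\mu\otimes\mu$, martingale convergence shows that the conditional mean of $Q$ is below $2\eta'$. By (F1), $Q>3\eta'$ has conditional probability $e^{-\Omega(n)}$, at a rate independent of $r$. Take $r$ so large that $\Phi_r(\mu\otimes\mu)-2\Phi(\mu)$ is below half this rate.

Every other $\nu$ has $\Phi(\nu)<2\Phi(\mu)$. A finite cover therefore gives a neighborhood $\mathcal U_\mu$ and $D_\mu>0$ with
$$\mathbb E\sum_{x,x'\in\mathcal U_\mu,\ Q>3\eta'}w(x)w(x')\le e^{n(2\Psi-4D_\mu)}.$$
Each non-optimal state has a neighborhood with $\mathbb Ew(\mathcal U_\mu)\le e^{n(\Psi-4D_\mu)}$ for some $D_\mu>0$.

Choose a finite subcover with $\ell$ members and put $D=\min D_\mu$. With probability $1-e^{-\Omega(n)}$, the cover contains all profiles and none of these sums exceeds its bound by a factor $e^{Dn}$. Some member then carries a fraction at least $1/\ell$ of $w(\mathcal A)$, and its state must be optimal. For independent samples from this part of $\mathcal A$,
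$$\operatorname{avg}_v\|\mathbb Ee_v-\bar\mu_v\|^2=\mathbb EQ\le4\eta'.$$
By Markov's inequality and (F1), all entries of $\mathbb Ee_v$ are at least $\theta_\mu$ outside a fraction $\eta$ of the centers. Take $\theta=\min\theta_\mu/\ell$. ∎

## 6. Concentration

A single change of edges might destroy all solutions of small weight, so (F1) does not apply to $\log Z$. We bound a moment of the damage instead.

**Proposition 1.** *Under (A1)–(A3), $\frac1n\log Z\to\Psi$ in probability.*

*Proof.* If there are no edges, $Z$ is deterministic and Lemma 5(a) suffices. Otherwise there are $\Theta(n)$ centers, and every edge-type in use has $\Theta(n)$ edges.

Let $W$ bound the number of patterns of a star. Let $J$ be a large integer, chosen below from the ensemble alone. Apply Lemma 5(b) with $\eta=1/(6WJ^2)$, and put
$$\phi=e^{n(\Psi-D)},\qquad K=\log(4W^2/\theta^3).$$
Call $G$ *good* if it satisfies Lemma 5(b) and every shape occurs at a fraction at least $2\kappa$ of the centers. For a suitable $\kappa>0$ depending only on the ensemble, $G$ is good with probability $1-e^{-\Omega(n)}$.

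A list of centers is *separated* if no two entries share a check. For such a list $\mathbf u$, let $Z_{\mathbf u}$ be the part of $Z$ with zero pattern on all its stars. Define
$$F_{\mathbf u}=\log(\phi+Z_{\mathbf u}),\qquad F=F_\emptyset,$$
$$\Delta_{\mathbf u}(u)=F_{\mathbf u}-F_{\mathbf u,u},\qquad 
\Delta^\circ_{\mathbf u}(u)=F_{\mathbf u}-\log(\phi+Z_{\mathbf u}[x_u=0]).$$
The last quantity is defined for every variable $u$. It vanishes if $u$ has a type of mass zero or shares a check with an entry of $\mathbf u$.

Let $\mathbb E_\beta$ refer to the law of $G$ tilted by $e^{\beta F}$, together with independent uniform centers. Take $\beta_0>0$ so small that $e^{\beta_0K}\le2$ and bad graphs remain exponentially unlikely for $0\le\beta\le\beta_0$. This is possible because $|F|=O(n)$. For lists $\mathbf u$ of length $j$, set
$$a_j=\mathbb E_\beta[\Delta_{\mathbf u}(u)^{3/2};\ (\mathbf u,u)\text{ separated}],$$
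and define $a_j^\circ$ in the same way from $\Delta^\circ$. We show that $a_0$ and $a_1$ are bounded uniformly in large $n$ and $\beta\le\beta_0$.

**Step 1: rewiring two stars.** Let $(\mathbf u,u,v)$ be separated. Write $Z(y,z)$ for the part of $Z_{\mathbf u}$ with patterns $y$ at $u$ and $z$ at $v$, and use $*$ for summation. Call $v$ *free* if
$$\theta Z(y,*)\le Z(y,z)+\phi\quad\text{for all }y,z,$$
and define freeness of $u$ symmetrically. Call the pair *rigid* if neither is free, or if neither is free when $\mathbf u$ is replaced by the empty list. In a good graph, each center is rigid with at most a fraction $2W\eta$ of the centers.

Suppose $u$ and $v$ have the same shape, with $k$ outer edges. Obtain $G_l$ from $G=G_0$ by exchanging the variable ends of the first $l$ pairs of corresponding outer edges. This operation is an involution, and it preserves separation and the stars of $\mathbf u$. With $Z_l$ referring to $G_l$, we have the following.

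- $Z_l(y,y)$ does not depend on $l$.
- $Z_{l-1}(y,z)=Z_l(y,z)$ when $y_l=z_l$.
- $G_k$ is $G_0$ with the two stars interchanged.

Suppose the pair is rigid in no $G_l$. We claim that for some $l$,
$$\theta^3Z_0(y,*)\le Z_0(z,*)+3W\phi\quad\text{whenever }y_l=z_l.\tag{4}$$
If $u$ is free in $G_0$, this follows by summation. Otherwise $v$ is free in $G_0$, so $u$ is free in $G_k$. Let $l$ be the first index at which $u$ is free. Then $v$ is free in $G_{l-1}$. Writing $s\lesssim s'$ for $\theta s\le s'+\phi$, we get
$$Z_0(y,*)\lesssim Z_0(y,y)=Z_{l-1}(y,y)\lesssim Z_{l-1}(y,z)=Z_l(y,z)\lesssim Z_l(z,z)=Z_0(z,z).$$
This proves (4).

Checks have degree at least three, so for every $y$ there is a pattern $z$ with $z_l=y_l$ and center zero. If $y_l=0$, we can take $z=0$. Hence (4) gives
$$\Delta^\circ_{\mathbf u}(u)\le K,\qquad \Delta_{\mathbf u}(u)\le K+\Delta^\circ_{\mathbf u}(u'),\tag{5}$$
where $u'$ is the variable on the $l$-th outer edge of $u$.

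Suppose instead that the pair is rigid in some $G_l$, and take the first such $l$. Then
$$F(G)\le F(G_l)+K,\qquad \Delta_{\mathbf u}(u)\le K+(F_{\mathbf u}-F_{\mathbf u,u,v})(G_l).\tag{6}$$
This is immediate for $l=0$. For $l>0$, non-rigidity in $G_0$ gives $\theta Z_{\mathbf u}\le\sum_yZ_0(y,y)+W\phi$, and likewise for the empty list. The solutions counted on the right survive in $G_l$, and $F_{\mathbf u,u,v}$ is unchanged. This proves (6).

**Step 2: averaging.** Let $j\le\log^2n$ and put
$$R_j=\mathbb E_\beta[(F_{\mathbf u}-F_{\mathbf u,u,v})^{3/2};\ (\mathbf u,u,v)\text{ separated},\ (u,v)\text{ rigid}].$$
In a good graph, a fraction at least $\kappa$ of the centers $v$ have the shape of $u$ and keep the list separated. Either (5) holds for one of them, or (6) holds for all of them.

In the second case, average over $v$ and change variables from $G$ to $G_l$. By (6), the tilted probability of $G$ is at most twice that of $G_l$. Since $\Delta^\circ\le\Delta$, we obtain $a_j^\circ\le C(K^{3/2}+R_j)+o(1)$. Each variable occurs as $u'$ for boundedly many $u$, so the second part of (5) then gives
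$$a_j\le C(K^{3/2}+R_j)+o(1).\tag{7}$$
The constants $C$ here depend only on the ensemble, and not on $J$.

**Step 3: rigid pairs.** Fix a good $G$, a separated $\mathbf u$ and $s>0$. Consider the rigid pairs that extend $\mathbf u$ to a separated list and have $F_{\mathbf u}-F_{\mathbf u,u,v}>s$. Let $\rho$ be their fraction among all pairs.

Draw centers $u_1,\dots,u_J,v_1,\dots,v_J$, and let $Y$ count such pairs among the $(u_i,v_{i'})$. Let $\mathcal S$ be the event that the whole extended list is separated. For large $n$,
$$\mathbb E[Y;\mathcal S]\ge J^2\rho/2,\qquad \mathbb EY^2\le J^2\rho\,\big(1+(2J+J^2)2W\eta\big)\le2J^2\rho.$$
Thus $P(Y>0,\mathcal S)\ge J^2\rho/8$. On this event, appending all $2J$ centers lowers $F_{\mathbf u}$ by more than $s$.

Integrate over $s$, write the total decrease as a sum of $2J$ successive decreases, and apply Hölder's inequality. This gives
$$R_j\le8J^{-2}(2J)^{3/2}\max_{0\le i<2J}a_{j+i}+o(1).$$
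For large $J$, (7) becomes $a_j\le C_1+\frac12\max_{0\le i<2J}a_{j+i}$. Since $a_j=O(n^{3/2})$, iterating $\lceil2\log_2n\rceil$ times gives $a_0,a_1=O(1)$.

**Step 4: concentration.** The modified logarithmic Sobolev inequality [16] states that, for a function $g$ of a uniform permutation of $m$ points,
$$\operatorname{Ent}(e^g)\le\frac{C}{m}\sum_\tau\mathbb E[(e^g-e^{g\circ\tau})(g-g\circ\tau)].$$
Here $\tau$ runs over transpositions, $C$ is absolute, and $\operatorname{Ent}(e^g)=\mathbb E[ge^g]-\mathbb Ee^g\log\mathbb Ee^g$. The inequality tensorizes over the edge-types.

An exchange of two edges at variables $u,v$ preserves all solutions with $x_u=x_v=0$. If $u,v$ are separated centers, it lowers $F$ by at most $\Delta_\emptyset(u)+\Delta_u(v)$. Otherwise the decrease is at most $\Delta_\emptyset$ of a center among them, or is at most zero if neither is a center. Using symmetry and $z(1-e^{-z})\le z^{3/2}$ for $z\ge0$, we get
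$$\operatorname{Ent}(e^{\beta F})\le C_2n\beta^{3/2}\,\mathbb Ee^{\beta F}.$$
Equivalently, the derivative of $\beta^{-1}\log\mathbb Ee^{\beta F}$ is at most $C_2n\beta^{-1/2}$. Hence
$$\mathbb EF\ge\beta^{-1}\log\mathbb Ee^{\beta F}-2C_2n\sqrt\beta .$$
By Lemma 5(a), the first term on the right is at least $n\Psi-o(n)$. Letting $\beta\to0$ gives $\liminf\mathbb EF/n\ge\Psi$.

Finally, $F/n$ is bounded and is at most $\Psi+\epsilon$ w.h.p. for every $\epsilon>0$. So $F/n\to\Psi$ in probability. Since $D>0$, the same holds for $\frac1n\log Z$. ∎

## 7. Proof for General Ensembles

We now prove the lower bound in Theorem 1. *Deleting* a variable means fixing it to zero and removing its edges. This cannot increase $N_G$. Checks of degree zero are discarded.

Fix $\omega>0$ and $g<\Gamma(\omega)$. Call an ensemble *failing* if $P(N_G(\omega)<e^{ng})$ stays bounded away from zero. Suppose that the given ensemble, restricted to a subsequence, is failing.

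We repeatedly use the following observation. Suppose we delete variables and refine types so that the resulting graph is uniform given its node-types. By averaging, we can fix type counts for which failure still has probability bounded away from zero and any prescribed high-probability events still hold w.h.p. Along a subsequence the normalized counts converge, giving a new failing ensemble. Values of local fields can be followed through this operation, because their normalized sums on $G$ converge to the integrals on the tree.

**Step 1: an extremal ensemble.** Delete the variables whose types have mass zero. The tree is unchanged, and every edge-type in use now has $\Omega(n)$ edges.

The *size* $s$ of an ensemble is its total variable mass. Let $s_0$ be the given size and $\bar d\ge1$ a bound on the degrees. Choose $\sigma>0$ with $\Gamma(\omega)-\sigma s_0>g$, and put $k=\lceil2/\sigma\rceil$ and $\alpha=1/(24k\bar d)$. For some $\epsilon_0>0$, w.h.p.
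$$\text{every set of }m\le\epsilon_0n\text{ nodes spans at most }(1+\alpha)m\text{ edges.}\tag{8}$$
Indeed, the expected number of violating $m$-sets is at most $(Cn/m)^m2^{\bar dm}(Cm/n)^{(1+\alpha)m}$, and these bounds sum to $o(1)$.

Let $\mathcal C$ be the class of failing ensembles that satisfy (8) w.h.p. and have degrees at most $\bar d$ and size at most $s_0$. Put
$$V=\sup_{\mathcal C}\,(\Gamma(\omega)-\sigma s)>g.$$
Every field on a member of $\mathcal C$ with $\omega(p)\le\omega$ satisfies
$$B(p)-\sigma\int_{\rm v}\mathbf 1\{p_v>0\}\le V.\tag{9}$$
For a local field, refine by (F2) and delete its zeros. This gives a member of $\mathcal C$ whose size is the mass of the support. For a general field, approximate by $\mathbb E[p\mid r\text{-type}]$, set to zero where $P(p>0\mid r\text{-type})\le1/2$.

Let $\zeta>0$ be small. Choose a member of $\mathcal C$ and a local field $p$ with $\omega(p)\le\omega$ and $B(p)-\sigma s>V-\zeta$. Constants in $O(\zeta)$ below depend only on $\sigma,\bar d,s_0$.

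**Step 2: removing checks of small degree.** A *block* is a component of variables under the checks of degree two. Let $Y_1$ be the union of the blocks that have more than $k$ variables or meet a check of degree one.

Setting $p$ to zero on a block lowers $\sum h-\sum T$ by at most $\log2$. To see this, root a spanning tree of the block. The term $h(p_v)$ of each non-root variable is offset by the term $T$ of its parent check. If the block meets a check of degree one, choose the root there, and its term is offset too. Zeroing $Y_1$ thus costs at most $\sigma|Y_1|/2$. By (9), $|Y_1|\le(2\zeta/\sigma+o(1))n$ w.h.p.

Color the checks independently with a large fixed number of colors. Enlarge $Y_1$ to $Y_0$ by adding each block containing a variable from which two different non-backtracking walks of length at most $4k$ reach checks of the same color. With enough colors, $|Y_0|\le3\zeta n/\sigma$ w.h.p. Refine so that node-types determine $p$ and membership in $Y_0$, and edge-types determine the color of the check.

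Delete $Y_0$. Then repeat the following operations, in a fixed order of priority, while either is possible.

1. If a check has exactly one remaining edge, delete the block on that edge.
2. If two checks, each with exactly two remaining edges, connect three distinct blocks, delete these blocks.

After $m$ blocks have been deleted this way, between $2m/3$ and $m$ checks have triggered an operation. Each originally had degree at least three, and all its edges now lead to deleted variables. Consider these checks, the deleted blocks with their inner checks, and $Y_0$. This set has at most $|Y_0|+2km$ nodes, and its number of edges exceeds its number of nodes by at least $m/3-|Y_0|$. For small $\zeta$, (8) and induction on the operations give $m\le8|Y_0|$. So only $O(\zeta n)$ variables are deleted.

At the end no check has degree one. Each component under the checks of remaining degree two contains at most two blocks. By the color rule, it is a tree whose outgoing edges have distinct colors. Contract each such component to one variable, adding the weights and recording the component in the type. This preserves the solutions and their weights.

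The procedure has exposed only edges at deleted variables and at checks of remaining degree at most two. The other edges are still uniformly matched. We thus obtain a failing ensemble $\mathcal E$ with check degrees at least three and no double edges. Its uncontracted version belongs to $\mathcal C$, once each inner edge is labeled by its component type and position.

Let $s'$ be the uncontracted size. Give each contracted variable the minimum of $p$ over its component. By (1) and the spanning-tree argument, rooted at the minimum, this field has $B\ge V+\sigma s'-O(\zeta)$. Taking $\lambda=\zeta$ in $\mathcal E$, we get
$$\Psi\ge V+\sigma s'-O(\zeta).\tag{10}$$

**Step 3: optimal states have no zeros.** Let $q$ be the marginals of an optimal state of $\mathcal E$, and let $z$ be the mass of $\{q=0\}$. Regarded as a field on the uncontracted ensemble, $q$ has the same value of $B$. So (9) and (10) give $z=O(\zeta)$.

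Let $\mathcal K$ be the set of checks all of whose neighbors have $q=0$. Approximate $\{q=0\}$ by local sets, and apply (8) to the uncontracted components together with these checks. This node set has mass at most $6k\bar dz$, and contraction preserves the number of edges minus nodes. Hence $\int_{\mathcal K}(d_c-1)\le5z/4$. Since $d_c\ge3$,
$$\int_{\mathcal K}d_c/2\le15z/16.\tag{11}$$

Suppose $z>0$, and raise $q$ to a small value $t$ on its zero set. At each check, $T$ increases by at most $\bar d\,h(t)$. We have better bounds in the two possible cases.

- If $c\in\mathcal K$, give probability $t/2$ to each of the $d_c$ words with two cyclically adjacent ones, and the rest to the zero word. Lemma 1(a) shows that $T$ increases by at most $(d_c/2+o(1))h(t)$.
- Otherwise, choose a neighbor $j$ with $q_j>0$, and let $i$ be the number of zero neighbors. Give probability $t$ to each word pairing $j$ with a zero neighbor. Use the old law with probability $1-it/q_j$, and the zero word otherwise. The marginals are admissible, and the entropy rises by at least $it\log(1/t)-O(t)$. So $T$ increases by $O(t)$.

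By dominated convergence and (11), $B$ increases by at least $(z/16-o(1))h(t)$. Multiplying the field by $1-O(t)$ restores the weight constraint. This and the penalty cost only $O(t)$, which contradicts optimality. Thus (A3) holds.

**Step 4: conclusion.** Expose and remove the $o(n)$ checks whose types have mass zero, and give their neighbors new types of mass zero. The tree is unchanged. Solutions counted by $Z$ vanish on these neighbors, so they satisfy the removed checks.

Now (A1)–(A3) hold for every outcome of the exposure. Proposition 1 and (10) give $N_G(\omega)>e^{ng}$ w.h.p. in $\mathcal E$ when $\zeta$ is small. This contradicts the fact that $\mathcal E$ is failing.

For $\omega=0$, take a local field of weight zero with $B$ close to $\Gamma(0)$, refine, and delete all variables of positive weight. The weight constraint is then void, so the case $\omega>0$ applies. Together with (2), this proves Theorem 1. ∎

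## 8. Minimum Distance and Relation with the Average

Suppose the limiting rate is positive, that is, $\Gamma$ is not constant. Put
$$\delta=\inf\{\omega:\Gamma(\omega)>\Gamma(0)\}.$$
Theorem 1 gives $d_{\min}\le(\delta+\epsilon)n$ w.h.p. for every $\epsilon>0$.

**Theorem 3.** *Suppose also that all types have positive mass, all variables have weight one, and all variable degrees are at least three.*

(a) *If no state with $0<\omega(\mu)<\delta$ has $\Phi(\mu)=0$ (the non-tangency condition), then $d_{\min}/n\to\delta$ in probability.*

(b) *Without that condition, there is a sequence $k_n=o(n)$ such that $d_{\min}/n\to\delta$ in probability after shortening $k_n$ uniformly chosen positions.*

*Proof.* Suppose the support of a nonzero codeword has $e$ edges. It has at most $e/3$ variables and $e/2$ neighboring checks. By (8), which holds for every fixed $\alpha>0$, we have $d_{\min}\ge\epsilon_1n$ w.h.p. for some $\epsilon_1>0$.

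Here $\Gamma(0)=0$. Under the condition in (a), Lemma 4 gives $\Phi<0$ on all states with $\epsilon_1\le\omega(\mu)\le\delta-\epsilon$. Lemma 3 and the covering principle exclude codewords in this range.

For (b), left-continuity gives $\Gamma(\delta)=0$. So $A_G(\delta)\le e^{n\epsilon_n}$ w.h.p. for some $\epsilon_n\to0$ with $\epsilon_n\ge1/n$. Take $k_n=\lceil n\sqrt{\epsilon_n}\rceil$. Each nonzero codeword survives shortening with probability $e^{-\Omega(k_n)}$, so w.h.p. none of weight at most $\delta n$ survives. The shortened ensemble has the same tree, and Theorem 1 supplies the upper bound. ∎

Let $\gamma$ be the growth rate of the average weight distribution [3], and let $\omega^*=\inf\{\omega>0:\gamma(\omega)\ge0\}$. This number is usually quoted as the typical relative distance. The next theorem shows that it is too small when the variable degrees vary.

**Theorem 4.** *Consider a standard ensemble of length $n$, with one edge-type, no puncturing and positive design rate. Suppose that all degrees are at least three and have positive mass, and that at least two variable degrees occur. Then $\Phi(\mu)<\gamma(\omega(\mu))$ for every state with $0<\omega(\mu)<1/2$. Moreover, $d_{\min}\ge(\omega^*+\epsilon)n$ w.h.p. for some $\epsilon>0$.*

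*Proof.* Lemma 3 gives $\Phi(\mu)\le\gamma(\omega)$ at $\omega=\omega(\mu)$. Suppose equality holds. Then the projection $\xi$ of $\mu$ to the original types maximizes the exponent of the average at weight $\omega$.

This maximizer has full support. Indeed, a feasible profile of full support exists, the node entropies have infinite inward slope at the boundary, and the fraction $\beta$ of active edges lies in $(0,1)$. The stationarity conditions of [3] therefore apply. A variable of degree $d$ is one with probability $ts^d/(1+ts^d)$, a check word $y$ has probability proportional to $u^{|y|}$, and $us=\beta/(1-\beta)$.

If $s=1$, then $\beta=\omega<1/2$ and $u=\beta/(1-\beta)<1$. Every check marginal would be below $u/(1+u)=\beta$, which is impossible. If $u=1$, then $\beta=1/2$ and $s=1$. Hence $s\ne1$ and $u\ne1$.

Condition the graph on local words with profile near $\xi$. Two bits on a check of degree $d$ have covariance equal to a positive multiple of $(1-u^2)^{d-2}\ne0$. Since $s\ne1$, the mean degree of the variable on an edge depends on its bit. The degrees of two variables on a check are therefore correlated, whereas on the tree they are independent. By (F1), the conditional probability of having type masses close to those of the tree is $e^{-\Omega(n)}$. This contradicts the lower bound in Lemma 3.

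Finally, $0<\omega^*<1/2$ by [5] and the positive design rate, and $\gamma\le0$ on $(0,\omega^*]$ by continuity. So $\Phi<0$ whenever $\epsilon_1\le\omega(\mu)\le\omega^*$. Compactness and upper semicontinuity extend this range to $\omega^*+\epsilon$. The covering principle excludes codewords there. ∎

## 9. Conclusion

We have determined the typical exponent of the cumulative weight distribution for all binary MET ensembles with finitely many node-types. The finite-dimensional optimization that gives the average is replaced by an optimization over functions of the computation tree. Under the assumptions of Theorem 3, the formula also gives the limiting relative minimum distance.

The cumulative formula does not determine the spectrum at weights where $\Gamma$ is constant. The minimum distance of the unshortened code in the tangent case also remains open.
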